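# A Short Proof of Feasibility for Traffic Merging Control with Control Barrier Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Xiao and Cassandras control a merging Connected and Automated Vehicle (CAV) through a sequence of quadratic programs (QPs) with four Control Barrier Function (CBF) constraints. They prove that every QP is feasible, assuming a common braking limit, nonnegative speed, suitable entry conditions, and forward invariance from one sampling time to the next. We give a much shorter proof under the same assumptions. Wherever the four barrier functions are nonnegative, maximal braking makes their four derivatives nonnegative, so this one control satisfies all the constraints together. Two examples show that the assumptions on the braking limit and on sampling cannot simply be omitted.

## I. Introduction

An automated vehicle approaching a merge must keep its distance from the vehicle ahead and leave room for traffic from the other road, using only bounded acceleration. CBFs turn such requirements into linear inequalities in the control [1]. The joint Optimal Control and Barrier Function (OCBF) method [2] imposes these inequalities at each time step, in a QP that tracks an unconstrained optimal trajectory. Its safety guarantee lasts only as long as the QPs are feasible.

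Xu, Xiao and Cassandras [3], building on [4], add one inequality to the QP for each safety requirement. Their main result [3, Theorem 6] is that, under the assumptions recalled in Section IV, the enlarged QP is feasible throughout the trip. Their proof introduces a further barrier function $b_F$ for each requirement, differentiates it, and matches its gain to that of the original CBF. It then checks the constraints for conflicts in pairs, first for rear-end safety, then for merging, and then for both. The method has since been used in traffic networks [5]. We know of no simpler earlier proof of the theorem.

A different way to establish feasibility is to name one control that satisfies every constraint. This idea underlies backup CBFs [6] and the control-sharing property [7]. Two uses of it are particularly close to ours. Liu, Xiao and Belta [8, Theorem 2] make an extreme control feasible in a modified QP, which retains $b_F$ and adds an auxiliary dynamic variable. J. Xu, Sayed and Alrifaee [9, Theorem 1] show that a braking maneuver is feasible on a set that every feasible control preserves, for a barrier built from predicted stopping trajectories.

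Our contribution is to observe that this familiar argument applies to the QP of [3] as it stands: on the set that the QP preserves, none of its barrier functions decreases under maximal braking. The main theorem of [3] then follows, under its original assumptions, from one substitution and an induction. The proof needs no function $b_F$, no matching of gains and no comparison between constraints, and it invokes no earlier result.

Sections II and III describe the model and the QP. Section IV contains the proof. Section V examines the assumptions and is not needed for the proof.

## II. Problem Formulation

We use the model of [3]. Two single-lane roads of length $L$ form a control zone and meet at a merging point, which CAVs cross in order of arrival. CAV $i$ enters at time $t_i^0$ and reaches the merging point at time $t_i^m$. Its position, speed and acceleration satisfy

$$\dot x_i=v_i,\qquad \dot v_i=u_i,\qquad x_i(t_i^0)=0,\qquad x_i(t_i^m)=L. \tag{1}$$

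Two other vehicles with the same dynamics are relevant. CAV $i_p$ is directly ahead of $i$ on the same road, and CAV $i-1$ crosses the merging point just before $i$. Let $\varphi>0$ be the reaction time and $\delta$ a constant distance.

**Constraint 1** (Rear-end safety): $x_{i_p}-x_i\ge\varphi v_i+\delta$ throughout the trip.

**Constraint 2** (Safe merging): if CAV $i-1$ is on the other road, then $x_{i-1}-x_i\ge\varphi v_i+\delta$ at time $t_i^m$.

**Constraint 3** (Control bounds): with $u_{\min}\le 0<u_{i,\max}$,

$$u_{\min}\le u_i\le u_{i,\max}. \tag{2}$$

As in the theorems of [3], speed limits are not among the constraints of the QP, and $v_i\ge0$ will be a hypothesis.

## III. The OCBF Controller

Put $\varphi_2=\varphi/L$. The controller uses four barrier functions:

$$\begin{aligned}
b_1&=x_{i_p}-x_i-\varphi v_i-\delta, &\quad h_1&=v_{i_p}-v_i-\varphi u_{\min},\\
b_2&=x_{i-1}-x_i-\varphi_2x_iv_i-\delta, &\quad h_2&=v_{i-1}-v_i-\varphi_2v_i^2-\varphi_2x_iu_{\min}.
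\end{aligned}\tag{3}$$

Here $b_1\ge0$ is Constraint 1, and $b_2\ge0$ becomes Constraint 2 at $x_i=L$. The functions $h_1,h_2$ were introduced in [3], where they are called $b_{\eta_1},b_{\eta_2}$. Let $G=\{b_1,h_1,b_2,h_2\}$. If Constraint 1 or 2 does not apply, its pair is omitted throughout.

By (1), the time derivatives are

$$\begin{aligned}
\dot b_1&=v_{i_p}-v_i-\varphi u_i, &\quad \dot h_1&=u_{i_p}-u_i,\\
\dot b_2&=v_{i-1}-v_i-\varphi_2v_i^2-\varphi_2x_iu_i, &\quad \dot h_2&=u_{i-1}-u_i-2\varphi_2v_iu_i-\varphi_2v_iu_{\min}.
\end{aligned}\tag{4}$$

For gains $k_1,k_2>0$, the CBF constraints are

$$\dot b_r+k_rb_r\ge0,\qquad \dot h_r+k_rh_r\ge0,\qquad r=1,2. \tag{5}$$

These are inequalities (19), (27), (31) and (39) of [3]. (Equation (18) there prints $+\delta$ in $b_1$. This sign affects nothing below.)

Let $u_{\rm ref}$ and $v_{\rm ref}$ be the reference acceleration and speed. Put $V=(v_i-v_{\rm ref})^2$, and let $\beta\ge0$ and $\epsilon>0$. At each sampling time $t_n=t_i^0+n\Delta t$, CAV $i$ solves

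$$\min_{u_i,e_i}\ \beta e_i^2+\tfrac12(u_i-u_{\rm ref})^2\quad\text{subject to (2), (5) and }\ \dot V+\epsilon V\le e_i, \tag{6}$$

and holds the resulting control until $t_{n+1}$. The last constraint is met by taking $e_i$ large. Hence (6) is feasible exactly when some $u_i$ satisfies (2) and (5), and we call such a $u_i$ a *feasible control*.

## IV. Feasibility Through Maximal Braking

### A. Feasibility Over the Whole Trip

**Assumption 1.** The lower control bound $u_{\min}$ is common to all CAVs.

This is Assumption 1 of [3]. We use only its consequence $u_{i_p},u_{i-1}\ge u_{\min}$.

**Assumption 2.** Sampling preserves forward invariance: if a barrier function is nonnegative at $t_n$ and the applied control satisfies its CBF constraint at $t_n$, then it is nonnegative at $t_{n+1}$.

This is Assumption 2 of [3], written in the form in which the proofs there use it. They apply it to $b_r$, $h_r$ and $b_F$. Theorem 1 needs it only for $b_r$ and $h_r$.

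**Assumption 3.** Every $g\in G$ is nonnegative at $t_i^0$.

Assumptions 3 and 4 of [3] consist of these conditions together with $b_F\ge0$ for each pair. The latter is redundant, since $b_F=h_r+k_rb_r$.

**Theorem 1** ([3, Theorem 6]). *Suppose that Assumptions 1–3 hold and $v_i\ge0$. Then the QP (6) is feasible at every sampling time in $[t_i^0,t_i^m]$. Moreover, at each such time every $g\in G$ is nonnegative and $u_{\min}$ is a feasible control.*

**Proof:** Suppose that every $g\in G$ is nonnegative at $t_n$, as is true for $n=0$ by Assumption 3. Substituting $u_i=u_{\min}$ in (4) gives

$$\dot b_1=h_1,\qquad \dot b_2=h_2,\qquad \dot h_1=u_{i_p}-u_{\min},\qquad \dot h_2=(u_{i-1}-u_{\min})+3\varphi_2v_i|u_{\min}|. \tag{7}$$

The first two are nonnegative by supposition, and the last two by Assumption 1 and $v_i\ge0$. Each left-hand side in (5) is thus a sum of two nonnegative terms, so $u_{\min}$ is a feasible control at $t_n$.

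Whichever feasible control the QP selects satisfies (5). By Assumption 2, every $g\in G$ is therefore nonnegative at $t_{n+1}$, which completes the induction. $\blacksquare$

Keeping only one pair $(b_r,h_r)$ gives the separate rear-end and merging results [3, Theorems 2 and 4].

**Remark.** The terms $k_rb_r$ and $k_rh_r$ entered only through their signs. They may be replaced by four unrelated class-$\mathcal K$ functions of the respective barriers, provided Assumption 2 holds for the resulting constraints. A speed limit $v_{\max}-v_i$ may also be added to $G$, subject to Assumptions 2 and 3, because its derivative under maximal braking is $|u_{\min}|\ge0$. This reasoning does not cover a lower speed limit.

### B. Feasibility From One Step to the Next

The proof in [3] passes through one-step statements [3, Theorems 1, 3 and 5], which do not assume $b_r\ge0$. We did not need them, but they too follow quickly from (7). Only here do we use the function $b_F$ of [3], which we write as $F_r=h_r+k_rb_r$, and the identity for its derivative found there.

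**Theorem 2** ([3, Theorem 5]). *Suppose that Assumption 1 holds, that Assumption 2 holds for $h_r$ and $F_r$ with gain $k_r$, and that $v_i\ge0$. If $h_1,h_2\ge0$ and (6) is feasible at $t_n$, then the same is true at $t_{n+1}$.*

**Proof:** Let $u_i\ge u_{\min}$ be the control applied at $t_n$. Since $x_i\ge0$, (3) and (4) give $\dot b_r\le h_r$. Hence, by (5),

$$F_r\ge\dot b_r+k_rb_r\ge0,\qquad \dot F_r+k_rF_r=(\dot h_r+k_rh_r)+k_r(\dot b_r+k_rb_r)\ge0.$$

Assumption 2 now gives $h_r,F_r\ge0$ at $t_{n+1}$. At that time, by (7), the control $u_{\min}$ satisfies $\dot b_r+k_rb_r=F_r\ge0$ and $\dot h_r+k_rh_r\ge0$. $\blacksquare$

## V. The Role of the Assumptions

The statement of [3, Theorem 6] names only the entry and sign conditions. Assumptions 1 and 2 enter through the earlier theorems on which it rests. The following examples show that the conclusion can fail without either one, so stating them does not weaken the result.

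### A. The Common Braking Limit

Suppose that $b_1=h_1=0$ on entry and that CAV $i_p$ brakes with $u_{i_p}<u_{\min}$. Then (5) requires $u_i\le u_{i_p}$, which contradicts (2). The first QP is already infeasible.

### B. Sampling

Let $u_{\min}<0$ and $t_i^0=0$, and let only Constraint 2 apply. Fix $v\in(0,1/\varphi_2]$ and take the initial state

$$x_i=0,\qquad v_i=v,\qquad x_{i-1}=\delta,\qquad v_{i-1}=v+\varphi_2v^2.$$

Let CAV $i-1$ hold the admissible acceleration $\varphi_2vu_{\min}$ during the first step. Initially $b_2=h_2=0$, so Assumption 3 holds, and (5) reduces to $u_i\le0$. If $v_{\rm ref}=v$ and $u_{\rm ref}\ge0$ at that time, the QP selects $u_i=0$. Direct integration gives

$$h_2(\Delta t)=0,\qquad b_2(\Delta t)=\tfrac12\varphi_2vu_{\min}\Delta t^2<0.$$

At time $\Delta t$, every $u_i\ge u_{\min}$ has $\dot b_2+k_2b_2\le h_2+k_2b_2<0$. The second QP is thus infeasible, however small $\Delta t$ is.

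This failure comes from sampling alone. If (5) is enforced at all times, then $e^{k_rt}b_r$ and $e^{k_rt}h_r$ are nondecreasing, so invariance is automatic. Sampling effects are treated through margins in [10] and through event triggering in [11]. For the unmodified QP, a standard Taylor estimate can replace Assumption 2 on a finite horizon, provided the entry conditions are strict and the vehicles share a clock.

**Theorem 3.** *Suppose that Assumption 1 holds, that $0\le v_i\le v_{\max}$, and that $g(t_i^0)\ge\rho>0$ for all $g\in G$. Suppose also that $u_{i_p}$ and $u_{i-1}$ are constant on each $[t_n,t_{n+1})$, and that the control bounds of all three CAVs lie in $[-U,U]$. Fix $T>0$ and put*

$$k=\max\{k_1,k_2\},\qquad M=\max\{2U+3\varphi_2v_{\max}U,\ 3\varphi_2U^2\}.$$

*If $k\Delta t\le\frac12$ and $MT\Delta t\le2\rho e^{-2kT}$, then (6) is feasible at every sampling time $t_n\le\min\{t_i^0+T,\,t_i^m\}$.*

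**Proof:** Within a step the controls are constant, so (4) gives

$$\ddot b_1=u_{i_p}-u_i,\quad \ddot h_1=0,\quad \ddot b_2=u_{i-1}-u_i-3\varphi_2v_iu_i,\quad \ddot h_2=-\varphi_2u_i(2u_i+u_{\min}).$$

Thus $|\ddot g|\le M$ for all $g\in G$. By (7), the QP is feasible whenever every $g\in G$ is nonnegative, as is the case at $t_0$. Suppose this is the case at $t_0,\dots,t_{n-1}$. For $j<n$, Taylor's formula and (5) give

$$g(t_{j+1})\ge(1-k\Delta t)\,g(t_j)-\tfrac12M\Delta t^2.$$

We iterate this inequality, using $n\Delta t\le T$ and $1-y\ge e^{-2y}$ for $0\le y\le\frac12$, to obtain

$$g(t_n)\ge\rho e^{-2kT}-\tfrac12MT\Delta t\ge0.$$

The claim follows by induction. $\blacksquare$

The bound on $\Delta t$ is very conservative and is not intended as a design rule.

## VI. Conclusion

Under the assumptions of [3], the merging QPs are feasible because maximal braking satisfies all of their constraints at once. Each added barrier $h_r$ is the derivative of the safety barrier $b_r$ under that control, and $h_r$ itself cannot decrease under it. Enforcing a lower speed limit within the QP lies outside both the original theorem and this proof, and would require a different choice of control near that limit.

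## References

[1] A. D. Ames, X. Xu, J. W. Grizzle and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Transactions on Automatic Control*, vol. 62, no. 8, pp. 3861–3876, 2017.

[2] W. Xiao, C. G. Cassandras and C. Belta, "Bridging the gap between optimal trajectory planning and safety-critical control with applications to autonomous vehicles," *Automatica*, vol. 129, 109592, 2021.

[3] K. Xu, W. Xiao and C. G. Cassandras, "Feasibility guaranteed traffic merging control using control barrier functions," arXiv:2203.04348, 2022.

[4] W. Xiao, C. Belta and C. G. Cassandras, "Sufficient conditions for feasibility of optimal control problems using control barrier functions," arXiv:2011.08248, 2020.

[5] K. Xu and C. G. Cassandras, "Scaling up the optimal safe control of connected and automated vehicles to a traffic network: A hierarchical framework of modular control zones," arXiv:2308.03182, 2023.

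[6] Y. Chen, M. Jankovic, M. Santillo and A. D. Ames, "Backup control barrier functions: Formulation and comparative study," in *Proc. 60th IEEE Conference on Decision and Control*, 2021.

[7] X. Xu, "Constrained control of input–output linearizable systems using control sharing barrier functions," *Automatica*, vol. 87, pp. 195–201, 2018.

[8] S. Liu, W. Xiao and C. Belta, "Feasibility-guaranteed safety-critical control with applications to heterogeneous platoons," arXiv:2310.00238, 2023.

[9] J. Xu, Y. Sayed and B. Alrifaee, "Safeguarding multi-agent reinforcement learning for connected and automated vehicles with recursively feasible control barrier functions," arXiv:2611.04957, 2026.

[10] J. Breeden, K. Garg and D. Panagou, "Control barrier functions in sampled-data systems," arXiv:2103.03677, 2021.

[11] E. Sabouni, C. G. Cassandras, W. Xiao and N. Meskin, "Optimal control of connected automated vehicles with event/self-triggered control barrier functions," arXiv:2209.13053, 2022.
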